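\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A Sharp Convergence Rate for Model-Free Bounds\\on Discretely-Monitored Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how far the model-free no-arbitrage bounds of a discretely-monitored variation swap lie from those of its continuously-monitored counterpart. We prove that every positive martingale with enough moments, whatever its jumps and path dependence, can be replaced by one which makes only $n$ steps between consecutive option maturities. The new martingale has exactly the same joint law at the maturities, and it prices all smooth variation swaps simultaneously with error $O(1/n)$. Hence the model-free bounds converge at rate $1/n$, uniformly in the option quotes. For variance and gamma swaps this rate is exact in every non-degenerate market. With one derivative fewer the rate is $n^{-1/2}$, which is exact for the modified gamma swap of Miller. As an application, one linear program with no time index gives nearly optimal super-hedges for all monitoring frequencies.
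\end{abstract}

\noindent\textbf{Key words.} Model-free bounds, expectation constraints, variance swaps, discrete monitoring, martingale transport, weak approximation.

\smallskip
\noindent\textbf{AMS subject classifications.} 60G42, 91G20, 90C05.

\section{Introduction}

This paper compares two robust maximization problems: the one for a swap as it is traded, with finitely many monitoring dates, and the one for its continuously-monitored idealization. The known explicit bounds are sharp for the second problem, while the first is usually solved by a numerical program which grows with the number of dates. We find the exact order of the difference.

Fix option maturities $0=T_0<T_1<\cdots<T_J=T$, and suppose that each period $(T_{j-1},T_j]$ contains $n$ monitoring dates, the last being $T_j$.\footnote{With $n_j$ dates in period $j$, the same proofs give our upper estimates with $\sum_j n_j^{-s/2}$ in place of $Jn^{-s/2}$.} Write $\Omega_r(y):=y^r+y^{-r}$. The upper no-arbitrage bound of the swap with kernel $H$ is
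\begin{equation}\label{eq:main}
\begin{array}{rcl}
\overline p_n:=&\sup\limits_{Y}& V_H(Y):=\E\Big[\sum\limits_{k=1}^{Jn}H(Y_{k-1},Y_k)\Big]\\[2mm]
&\text{s.t.}&\E\left[g(Y_n,Y_{2n},\ldots,Y_{Jn})\right]\geq0\text{ for each }g\in\mathcal G,\\[1mm]
&&\E\left[\Omega_r(Y_{Jn})\right]\leq R,
\end{array}
\end{equation}
where $Y$ ranges over $(0,\infty)$-valued martingales started at $x_0$. The family $\mathcal G$ is arbitrary. It may encode finitely many bid-ask spreads, complete smiles, or quotes for forward-starting options. The last constraint controls the tails.

We define $\overline p_\infty$ in the same way, taking the supremum over positive c\`adl\`ag martingales $X$ on $[0,T]$, imposing the constraints on $(X_{T_1},\ldots,X_{T_J})$, and using the value
\[
V_H(X):=\E\Big[\frac12\int_0^T H_{yy}(X_t,X_t)\,d[X]^c_t+\sum_{0<t\leq T}H(X_{t-},X_t)\Big].
\]
The two definitions of $V_H$ agree when a discrete-time martingale is viewed as a step process.

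By a \emph{kernel} we mean a function of the form
\[
H(x,y)=\int_x^y(y-z)\,\kappa(x,z)\,dz,\qquad x,y>0,
\]
with $\kappa$ continuous. Thus $H$ and $H_y$ vanish on the diagonal and $\kappa=H_{yy}$. Fix an integer $q\geq0$. For $s\in\{0,1,2\}$, let $\|H\|_{s,q}$ be the least $L$ such that, for every $w>1$, the function $\kappa$ and its weak partial derivatives of order at most $s$ are bounded by $Lw^q$ on $[1/w,w]^2$. Throughout, $r:=12q+56$, and $K$ denotes a constant which depends only on $q$ and may change from line to line.\footnote{We have not tried to optimize $r$. Lognormal laws, and laws with compact support in $(0,\infty)$, have all the required moments.}

Our main result says that any martingale can be compressed into $n$ steps per period.

\begin{thm}\label{thm:compress}
Let $X$ be a positive c\`adl\`ag martingale with $\E[\Omega_r(X_T)]\leq R$, and let $n\geq1$. There is a positive martingale $Y_0,\ldots,Y_{Jn}$ such that $(Y_0,Y_n,\ldots,Y_{Jn})$ has the same law as $(X_{T_0},X_{T_1},\ldots,X_{T_J})$ and
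\begin{equation}\label{eq:compress}
|V_H(X)-V_H(Y)|\leq KJR\,\|H\|_{s,q}\,n^{-s/2}
\end{equation}
for every kernel $H$ and both $s\in\{1,2\}$.
\end{thm}

Nothing is assumed about the dynamics of $X$, and $Y$ does not depend on $H$. Since the constraints in \eqref{eq:main} are preserved exactly, the price bounds converge without any constraint qualification. Neither rate can be improved.

\begin{thm}\label{thm:bounds}
Suppose that \eqref{eq:main} is feasible and that $\|H\|_{s,q}<\infty$, where $s\in\{1,2\}$.
\begin{enumerate}
\item[(a)] We have $0\leq\overline p_\infty-\overline p_n\leq KJR\,\|H\|_{s,q}\,n^{-s/2}$.
\end{enumerate}
Suppose also that the terminal price has variance at least $v_0>0$ in every feasible model.
\begin{enumerate}
\item[(b)] If $s=2$ and $|\partial_x\kappa|\geq c\,w^{-q}$ on $[1/w,w]^2$ for some $c>0$ and all $w>1$, then
\[
\overline p_\infty-\overline p_n\geq\frac{c\,v_0^3}{8RJn}.
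\]
\item[(c)] If $H(x,y)=(x\wedge y)\log^2(y/x)$, for which we may take $s=1$ and $q=5$, then
\[
\overline p_\infty-\overline p_n\geq\frac{v_0^{5/2}}{3R\sqrt{Jn}}.
\]
\end{enumerate}
\end{thm}

The variance condition holds as soon as one call is bid above its intrinsic value.

Model-free bounds for variance swaps have a substantial literature. Davis, Ob{\l}\'oj and Raval \cite{DOR} treat continuous paths. Allowing jumps, Kahal\'e \cite{Kahale16} and Hobson and Klimmek \cite{HK} find explicit hedges for one maturity and for special classes of kernels. These hedges work for every monitoring schedule and are optimal in the continuous limit. For fixed $n$, the bounds are computed by convex programming in \cite{Kahale17} and by a single linear program in Miller \cite{Miller}, which is our starting point. Martingale transport with free intermediate marginals is studied in \cite{NST}, and a limit of rescaled costs along continuous martingales in \cite{HT}. As far as we know, the rate of convergence of $\overline p_n$ was not known, even for the standard variance swap.

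Rates of order $1/n$ are familiar within a \emph{fixed} regular model, both for variance swaps \cite{BJain,JKLP} and for the Euler scheme \cite{TT}. Such results cannot be uniform over models, since a martingale may do all of its moving between two monitoring dates. One can instead observe it each time it has moved by $\delta$, as in \cite{DS}. This uses about $\delta^{-2}$ steps and may misplace the origin of each jump by $\delta$, so the natural error estimate is only $n^{-1/2}$. The martingale Tchakaloff theorem of Beiglb\"ock and Nutz \cite{BN} is similar in spirit to Theorem~\ref{thm:compress}, but it reduces the number of paths and keeps the number of steps.

Our technique does not sample the given martingale. We charge a fee $\epsilon$ for each step, optimize over all martingales with the given initial and terminal laws, and prove that an optimizer takes $O(\epsilon^{-1/2})$ steps on average.

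The proof also has a computational consequence. Let $\Lambda\subset(0,\infty)$ be a mesh of $m$ points containing $x_0$, and let vector-valued functions $g_j$ encode finitely many European quotes at each $T_j$. Let $\overline d_{\Lambda,n}$ be the maximum of $V_H(Y)$ over $\Lambda$-valued martingales from $x_0$ with $\E[g_j(Y_{jn})]\geq0$ for all $j$. This is the number computed in \cite{Miller}, using of order $Jnm^2$ unknowns. Consider instead
\begin{equation}\label{eq:LP}
\begin{array}{rcl}
\overline d_{\Lambda,\infty}:=&\min\limits_{\lambda,\phi,\Delta}&\phi_1(x_0)\\
&\text{s.t.}&\phi_j(x)+\Delta_j(x)(y-x)\geq H(x,y)+\phi_j(y)\text{ for all }x,y\in\Lambda,\\
&&\phi_j\geq\lambda_j\cdot g_j+\phi_{j+1}\text{ on }\Lambda,\text{ and }\lambda_j\geq0,
\end{array}
\end{equation}
where $j\in\{1,\ldots,J\}$ and $\phi_{J+1}:=0$. Apart from the option positions $\lambda$, it has $2Jm$ unknowns. Its first constraint is the time-homogeneous hedging inequality of \cite{HK}; see also \cite{Ciosmak}. Summing along a path shows that each feasible point is a super-hedge on $\Lambda$ for every $n$.

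\begin{cor}\label{cor:LP}
Suppose that some $\Lambda$-valued martingale from $x_0$ satisfies the quotes, and that every such martingale has $\E[\Omega_r(Y_{Jn})]\leq R$. Then, for $s\in\{1,2\}$,
\[
0\leq\overline d_{\Lambda,\infty}-\overline d_{\Lambda,n}\leq KJR\,\|H\|_{s,q}\,n^{-s/2}.
\]
\end{cor}

One can always take $R=\max_\Lambda\Omega_r$, so the estimate does not deteriorate when a mesh with fixed endpoints is refined.

\section{Some Concrete Examples}

We illustrate the results in three settings. In this section $u:=\log(y/x)$ and $q=5$. Lower price bounds are obtained by replacing $H$ with $-H$.

\subsection{Variance, Gamma and Moment Swaps}

Each kernel in Table~\ref{tab:kernels} has $\|H\|_{2,5}<\infty$, so both ends of its no-arbitrage interval converge with error $O(1/n)$.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Contract&$H$&$\kappa$&$\partial_x\kappa$\\ \hline\hline
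Variance, log returns&$u^2$&$2(1-u)/y^2$&$2/(xy^2)$\\ \hline
Variance, simple returns&$(y/x-1)^2$&$2/x^2$&$-4/x^3$\\ \hline
Gamma&$yu^2$&$2(1+u)/y$&$-2/(xy)$\\ \hline
Third moment&$u^3$&$3u(2-u)/y^2$&$6(u-1)/(xy^2)$\\ \hline
Fourth moment&$u^4$&$4u^2(3-u)/y^2$&$12u(u-2)/(xy^2)$\\ \hline
\end{tabular}
\caption{Some smooth kernels.}\label{tab:kernels}
\end{table}

For the first three, Theorem~\ref{thm:bounds}(b) shows that both errors have exact order $1/n$. In particular, wherever the optimality results of \cite{HK,Kahale16} apply and our moment condition holds, their hedges miss the optimal price of the traded contract by an amount of exact order $1/n$. For the last two kernels $\partial_x\kappa$ changes sign, and part (a) applies all the same.

\subsection{The Modified Gamma Swap}

To obtain a pay-off of linear growth, Miller \cite{Miller} replaces the gamma kernel by $H=(x\wedge y)u^2$. Then $\kappa=2x(1-u)/y^2$ for $y\geq x$ and $\kappa=2(1+u)/y$ for $y\leq x$. This function is locally Lipschitz, but $\partial_x\kappa$ jumps on the diagonal. By Theorem~\ref{thm:bounds}(a) and (c), the modification slows the convergence of the upper bound from $1/n$ to exactly $n^{-1/2}$.

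The proof of (c) shows that the limiting hedge is the European claim $2y\log y$. With strikes ten dollars apart, it corresponds to about $0.2500$, $0.2222$, $0.2000$, $0.1818$ and $0.1667$ calls at strikes $80,\ldots,120$. This is consistent with the positions $0.2468$, $0.2196$, $0.1979$, $0.1800$ and $0.1651$ computed in \cite{Miller} for one hundred dates.

\subsection{Swaps as Hedging Instruments}

Suppose that finitely many smooth swaps are also quoted. This adds constraints $V_{H_i}\geq c_i$ to both problems. Assume that some continuous-time model $X^0$ satisfies the original constraints, and satisfies the new ones with a margin $\delta>0$. Let $\epsilon_n=O(1/n)$ be the largest error bound \eqref{eq:compress} among the $H_i$.

For large $n$, mix any feasible continuous-time model with $X^0$, giving $X^0$ the weight $\epsilon_n/\delta$, and apply Theorem~\ref{thm:compress}. The resulting martingale is feasible, because it approximates all the swaps at once. Its value for a smooth kernel $H$ has changed by $O(1/n)$. Thus $\overline p_\infty-\overline p_n=O(1/n)$ in this setting too.

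\section{Proof of Main Results}

We first work on a finite mesh, with constants independent of the mesh. The argument has three parts:
\begin{enumerate}
\item Forgetting time turns a martingale into a flow of two-point moves, whose mass is the expected number of steps.
\item A flow which is optimal under a fee $\epsilon$ per move has mass $O(\epsilon^{-1/2})$. This is the core of the proof.
\item Restarting the few long paths converts a bound on the expected number of steps into a sure bound.
\end{enumerate}

\subsection{Martingales as Flows}

Fix a finite set $\Lambda\subset(0,\infty)$. A \emph{move} is a triple $e=(a_e,x_e,b_e)$ of points of $\Lambda$ with $a_e<x_e<b_e$. Let $\theta_e$ be the probability measure on the endpoints $\{a_e,b_e\}$ with mean $x_e$, and put
\[
I_e:=(a_e,b_e),\qquad t_e:=b_e-a_e,\qquad v_e:=(x_e-a_e)(b_e-x_e),\qquad w_e:=b_e\vee a_e^{-1}>1.
\]
The \emph{tent} $\tau_e(z):=\int(y-z)^+\theta_e(dy)-(x_e-z)^+$ is continuous, vanishes outside $I_e$, and is positive and concave on $I_e$. For $\varphi\in C^2$, direct computation gives
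\begin{equation}\label{eq:tent}
\theta_e(\varphi)-\varphi(x_e)=\int\varphi''\tau_e,\qquad\int\tau_e=\frac{v_e}2,\qquad\int|\tau_e'|=\int|y-x_e|\,\theta_e(dy)=\frac{2v_e}{t_e}\leq\sqrt{v_e}.
\end{equation}

Let $\mu,\nu$ be probability measures on $\Lambda$. A \emph{flow} from $\mu$ to $\nu$ is a family of numbers $\pi_e\geq0$ with
\begin{equation}\label{eq:flow}
\sum_e\pi_e(\theta_e-\delta_{x_e})=\nu-\mu.
\end{equation}
Its mass and its value are
\[
|\pi|:=\sum_e\pi_e,\qquad V_H(\pi):=\sum_e\pi_e\,\theta_e\big(H(x_e,\cdot)\big)=\sum_e\pi_e\int\kappa(x_e,z)\tau_e(z)\,dz.
\]
A move is \emph{active} if $\pi_e>0$. A flow is \emph{normalized} if active moves from the same point have nested intervals. The next proposition is a version of the usual correspondence between policies and occupation measures \cite{Altman}.

\begin{prop}\label{prop:flows}
\begin{enumerate}
\item[(a)] A $\Lambda$-valued martingale with $N$ steps defines a flow from its initial to its terminal law, of mass at most $N$, with the same value for every kernel.
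\item[(b)] Every flow can be normalized without changing its mass or its values.
\item[(c)] For every flow $\pi$ from $\mu$ to $\nu$, there is a Markov chain which starts with law $\mu$, makes each move $e$ on average $\pi_e$ times, and stops with law $\nu$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\beta\neq0$ be a non-negative measure on $\Lambda\setminus\{x\}$ with barycenter $x$. Let $a,b$ be the extreme points of its support, subtract the largest possible multiple of $\theta_{(a,x,b)}$, and repeat. This writes $\beta$ as a non-negative combination of measures $\theta_e$ with $x_e=x$ and nested intervals.

For (b), apply this to $\sum_{x_e=x}\pi_e\theta_e$ for each $x$. For (a), apply it to the conditional law of each step given the past. After an extra randomization, each step either stays put or is a move. Let $\pi_e$ be the expected number of uses of $e$. Then \eqref{eq:flow} follows by telescoping.

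For (c), let
\[
\chi(x):=\nu(\{x\})+\sum_{x_e=x}\pi_e=\mu(\{x\})+\sum_e\pi_e\theta_e(\{x\}).
\]
At a point with $\chi(x)>0$, stop with probability $\nu(\{x\})/\chi(x)$, and make the move $e$ from $x$ with probability $\pi_e/\chi(x)$. The chain never leaves $\{\chi>0\}$. From each state it has a positive chance either to stop or to go strictly up. Hence its sub-stochastic transition matrix $P$ satisfies $P^k\to0$ geometrically. Since $\chi=\mu+\chi P$, we get $\chi=\sum_{k\geq0}\mu P^k$. So $\chi(x)$ is the expected number of visits to $x$, and (c) follows.
\end{proof}

\begin{prop}\label{prop:moments}
For every flow from $\mu$ to $\nu$ and every integer $k\geq2$,
\[
\sum_e\pi_ev_ew_e^{k-2}\leq\nu(\Omega_k).
\]
\end{prop}

\begin{proof}
For $e=(a,x,b)$, the quantity $\theta_e(\varphi)-\varphi(x)$ is $v_e$ times the second divided difference of $\varphi$ at $a,x,b$. For $y^k$, this divided difference is the sum of all monomials of degree $k-2$ in $a,x,b$, so it is at least $b^{k-2}$. For $y^{-k}$, it is $(axb)^{-1}$ times the sum of all monomials of degree $k-1$ in $a^{-1},x^{-1},b^{-1}$, so it is at least $a^{-k}b^{-2}$. One of these two bounds is at least $w_e^{k-2}$. Now integrate $\Omega_k$ against \eqref{eq:flow}.
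\end{proof}

\subsection{Optimal Flows under a Fee per Move}\label{sec:fee}

In this subsection we fix a kernel with $\|H\|_{2,q}\leq1$ and a pair $\mu,\nu$ which admits a flow. Put
\[
\gamma:=\partial_x\kappa,\qquad p:=3q+5,\qquad M:=\nu(\Omega_p)\geq2.
\]
By Proposition~\ref{prop:moments}, every flow from $\mu$ to $\nu$ satisfies
\begin{equation}\label{eq:M}
\sum_e\pi_ev_ew_e^{3q+3}\leq M,\qquad|V_H(\pi)|\leq M/2.
\end{equation}
In particular, these flows form a compact polytope. For $\epsilon\geq0$ define
\[
S(\epsilon):=\max_\pi\big\{V_H(\pi)-\epsilon|\pi|\big\},
\]
and call a maximizer \emph{optimal for the fee $\epsilon$}.

We begin with two necessary conditions. The first says that merging two consecutive moves must not be profitable. The second is a local form of the left-monotone property of martingale transport \cite{BJ,HLT}.

\begin{lem}\label{lem:opt}
Let $e,e'$ be active moves of a flow which is optimal for the fee $\epsilon$.
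\begin{enumerate}
\item[(a)] If $x_{e'}$ is an endpoint of $e$, then $\epsilon\leq\int\big(\kappa(x_{e'},z)-\kappa(x_e,z)\big)\tau_{e'}(z)\,dz$.
\item[(b)] If $x_e\neq x_{e'}$ and both moves lie in an interval $I$ such that $\gamma$ has no zero in $I\times I$, then $I_e$ and $I_{e'}$ are nested or disjoint.
\end{enumerate}
\end{lem}

\begin{proof}
By linear programming duality there is $\psi:\Lambda\to\mathbb R$ such that
\[
\theta_f(\psi)-\psi(x_f)\geq\theta_f\big(H(x_f,\cdot)\big)-\epsilon
\]
for every move $f$, with equality if $f$ is active. Fix $x$ and put $h(y):=\psi(y)-\psi(x)+\epsilon-H(x,y)$. The inequalities for moves from $x$ say that $h(a)/(a-x)\leq h(b)/(b-x)$ whenever $a<x<b$ in $\Lambda$. Choose $\Delta(x)$ between these two families of slopes. Then the function
\[
F_x(y):=\psi(x)-\epsilon+\Delta(x)(y-x)+H(x,y),\qquad y>0,
\]
is at most $\psi$ on $\Lambda$, and equals $\psi$ at both endpoints of each active move from $x$.

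Let $G:=F_{x_{e'}}-F_{x_e}$. Then $G\geq0$ at the endpoints of $e'$, $G\leq0$ at the endpoints of $e$, and $G''=\kappa(x_{e'},\cdot)-\kappa(x_e,\cdot)$.

In case (a), $G(x_{e'})=-\epsilon$. Hence $\epsilon\leq\theta_{e'}(G)-G(x_{e'})=\int G''\tau_{e'}$.

In case (b), $G''$ has a strict sign on $I$. Exchanging $e$ and $e'$ if necessary, we may assume that $G$ is strictly convex there. Then $G<0$ on $I_e$, so $I_e$ contains no endpoint of $e'$. It is therefore contained in $I_{e'}$ or disjoint from it.
\end{proof}

The scale on which $\gamma$ keeps its sign near the diagonal is measured by
\[
\rho(z):=\min\Big\{\frac z2,\ \operatorname{dist}\big((z,z),\{\gamma=0\}\big)\Big\}.
\]
The distance is taken in the maximum norm, and is infinite if $\gamma$ has no zero. The function $\rho$ is $1$-Lipschitz. Write $\rho_e:=\rho(x_e)$. We next show that moves far below this scale carry little variance.

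\begin{lem}\label{lem:small}
Let $\pi$ be normalized and optimal for some fee. For every $\sigma>0$,
\[
Q(\sigma):=\sum_{e:\ t_e\leq\sigma\rho_e}\pi_ev_e\leq26M\sigma.
\]
Consequently, $\sum_e\pi_ev_e(\rho_e/t_e)^{3/4}\leq79M$.
\end{lem}

\begin{proof}
Since $Q\leq M$, we may assume $\sigma\leq1/2$. We consider only active moves, and call a move \emph{short} if $t_e\leq\rho_e/2$.

Suppose that the intervals of two short moves $e,e'$ meet, and that $\rho_{e'}\leq\rho_e$. Then both moves lie in $(x_e-\rho_e,x_e+\rho_e)$, and $\gamma$ has no zero in the square of this interval. By Lemma~\ref{lem:opt}(b), or by normalization if $x_e=x_{e'}$, their intervals are nested. Thus any two short moves have nested or disjoint intervals.

Let $U:=\sum_e\pi_e\tau_e$, and let $W$ be the same sum over short moves only. By \eqref{eq:flow}, $U(z)=\int(y-z)^+(\nu-\mu)(dy)$. Hence $|U'(z)|\leq(\mu+\nu)((z,\infty))$ almost everywhere, and
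\[
\int\rho\,|U'|\leq\frac14\int y^2\,(\mu+\nu)(dy)\leq\frac12\int y^2\,\nu(dy)\leq\frac M2.
\]
If $e$ is not short, then $\rho\leq\rho_e+t_e\leq3t_e$ on $I_e$, so $\int\rho|\tau_e'|\leq6v_e$ by \eqref{eq:tent}. Subtracting these moves from $U$ gives
\begin{equation}\label{eq:TV}
\int\rho\,|W'|\leq\frac{13}2M.
\end{equation}

Now consider the maximal intervals among those of the moves counted in $Q(\sigma)$. They are pairwise disjoint. Let $I$ be one of them, and let $W_I$ be the sum of $\pi_e\tau_e$ over short moves with $I_e\subset I$. The interval of any other short move contains $I$ or is disjoint from it. So $W-W_I$ is concave on $I$. It agrees with $W$ at the ends of $I$, and is therefore at least $\min_{\partial I}W$. It follows that
\[
W_I\leq W-\min_{\partial I}W\leq\int_I|W'|\qquad\text{on }I.
\]
Moreover, $I=I_e$ for a short move with $t_e\leq\sigma\rho_e$, and $\rho\geq\rho_e/2$ on $I_e$. Thus $|I|\leq2\sigma\rho$ on $I$. By \eqref{eq:tent} and \eqref{eq:TV},
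\[
Q(\sigma)\leq2\sum_I\int W_I\leq2\sum_I|I|\int_I|W'|\leq4\sigma\int\rho\,|W'|\leq26M\sigma.
\]
Finally, $\sum_e\pi_ev_e(\rho_e/t_e)^{3/4}=\int_0^\infty Q(\xi^{-4/3})\,d\xi\leq M+26M\int_1^\infty\xi^{-4/3}\,d\xi=79M$.
\end{proof}

We can now count the moves. Lemma~\ref{lem:opt}(a) bounds from below a product of two factors, which belong to consecutive moves. After taking logarithms, the flow equation lets us assign both factors to the same move.

\begin{lem}\label{lem:count}
There is $K_1$, depending only on $q$, such that every flow which is optimal for a fee $\epsilon\in(0,1]$ has mass at most $K_1M\epsilon^{-1/2}$.
\end{lem}

\begin{proof}
We may assume that the flow is normalized and that $N:=|\pi|>M$. Put $\eta:=M/N<1$. We must show that $\epsilon\leq K\eta^2$. Write $\langle f\rangle:=N^{-1}\sum_e\pi_ef_e$ for the average of a quantity over the moves. By \eqref{eq:M} and Lemma~\ref{lem:small},
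\begin{equation}\label{eq:averages}
\langle vw^{3q+3}\rangle\leq\eta,\qquad\langle v(\rho/t)^{3/4}\rangle\leq79\eta.
\end{equation}
The rest of the proof has three steps.

\begin{enumerate}
\item We first note that, with $\omega:=y\vee y^{-1}$,
\[
|\gamma(y,y)|\leq(2\omega)^{q+1}\rho(y).
\]
If $\rho(y)=y/2$, this follows from $|\gamma(y,y)|\leq\omega^q$ and $\omega y\geq1$. Otherwise $\gamma$ has a zero at distance $\rho(y)<y/2$ from $(y,y)$, and its two partial derivatives are bounded by $(2\omega)^q$ on a square containing both points.

Let $e,e'$ be active, let $y=x_{e'}$ be an endpoint of $e$, and put $D:=|y-x_e|$. For $\xi$ between $x_e$ and $y$, and for $z\in I_{e'}$, we obtain
\[
|\gamma(\xi,z)|\leq|\gamma(y,y)|+(w_ew_{e'})^q(D+t_{e'})\leq(2w_ew_{e'})^{q+1}(\rho_{e'}+t_{e'}+D).
\]
By Lemma~\ref{lem:opt}(a), $\epsilon$ is at most $Dv_{e'}/2$ times this bound. Hence
\begin{equation}\label{eq:product}
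\epsilon\leq w_e^{q+1}D\Big(1+\frac D{\sqrt\eta}\Big)A_{e'},\qquad\text{where }A_e:=2^qw_e^{q+1}v_e\big(\rho_e+t_e+\sqrt\eta\big).
\end{equation}

\item For $y\in\Lambda$, take the minimum of $A_{e'}$ over active moves from $y$, with $\min\emptyset=+\infty$, and let $\alpha(y)$ be this minimum truncated to the interval $[\eta^2,\eta^{-2}]$. Then $\alpha(x_e)\leq\eta^2+A_e$ for every active $e$. Also, for every active $e$ and each of its endpoints $y$,
\[
\epsilon\leq\big(\eta^2+w_e^{q+1}|y-x_e|\big)\Big(1+\frac{|y-x_e|}{\sqrt\eta}\Big)\alpha(y).
\]
Indeed, if the minimum at $y$ is at most $\eta^{-2}$, this follows from \eqref{eq:product}. Otherwise the right side is at least $1$.

Take logarithms and integrate against $\theta_e$. With $B_e:=2w_e^{q+1}v_e/t_e$, Jensen's inequality and \eqref{eq:tent} give
\[
\log\epsilon\leq\log(\eta^2+B_e)+\sqrt{v_e/\eta}+\theta_e(\log\alpha).
\]
We now average over $e$. The middle term has average at most $1$ by \eqref{eq:averages}. For the last term, the flow equation \eqref{eq:flow} gives
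\[
\langle\theta(\log\alpha)\rangle=\langle\log\alpha(x)\rangle+\frac{(\nu-\mu)(\log\alpha)}N\leq\langle\log(\eta^2+A)\rangle+2,
\]
since the oscillation of $\log\alpha$ is at most $4\log(1/\eta)\leq4N/M\leq2N$. A second use of Jensen's inequality yields
\begin{equation}\label{eq:log}
\log\epsilon\leq3+2\log\Big\langle\sqrt{(\eta^2+A)(\eta^2+B)}\Big\rangle.
\end{equation}

\item It remains to bound the average in \eqref{eq:log} by $K\eta$. We have
\[
\sqrt{(\eta^2+A)(\eta^2+B)}\leq\big(\eta+\sqrt A\big)\big(\eta+\sqrt B\big)\leq\sqrt{AB}+\eta\,(3+A+B^2).
\]
Since $\rho_e$, $t_e$ and $\sqrt\eta$ are at most $w_e$, we have $A\leq Kvw^{q+2}$. By \eqref{eq:tent}, $B^2\leq vw^{2q+2}$. So $\langle A+B^2\rangle\leq K$. Using $t\geq\sqrt v$ and then Young's inequality, we also find
\begin{align*}
\sqrt{AB}&\leq Kw^{q+1}\Big(v+v\sqrt{\rho/t}+v^{3/4}\eta^{1/4}\Big)\\
&\leq K\Big(vw^{3q+3}+v(\rho/t)^{3/4}+\eta\Big).
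\end{align*}
By \eqref{eq:averages}, $\langle\sqrt{AB}\rangle\leq K\eta$. Thus \eqref{eq:log} gives $\epsilon\leq K\eta^2$.\qedhere
\end{enumerate}
\end{proof}

\begin{lem}\label{lem:mass}
For every $L\geq K_1M$, there is a flow from $\mu$ to $\nu$ with mass at most $L$ and value at least $S(0)-2K_1^2M^2/L$.
\end{lem}

\begin{proof}
The function $S$ is a maximum of finitely many affine functions. Where it is differentiable, $-S'(\epsilon)$ is the mass of an optimal flow. Integrating Lemma~\ref{lem:count} gives $S(0)-S(\epsilon)\leq2K_1M\sqrt\epsilon$ for $\epsilon\leq1$. Take a flow which is optimal for the fee $\epsilon=(K_1M/L)^2$. Its mass is at most $L$, and its value is at least $S(\epsilon)$.
\end{proof}

\subsection{From an Expected to a Fixed Number of Steps}

We keep $H$ and $p$ as above and now let the marginals vary. Write $S(\mu,\nu)$ for the largest value of a flow from $\mu$ to $\nu$. Write $P_n(\mu,\nu)$ for the largest value of an $n$-step $\Lambda$-valued martingale with these initial and terminal laws. If a flow exists, then so does such a martingale, since the chain of Proposition~\ref{prop:flows}(c) can be observed only at its start and its end. Clearly $P_n\leq P_{n+1}\leq S$.

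\begin{lem}\label{lem:cap}
Let $\Gamma(\nu):=\nu(\Omega_p^4)^{1/2}$. Then $S(\mu,\nu)-P_n(\mu,\nu)\leq K\,\Gamma(\nu)/n$.
\end{lem}

\begin{proof}
Let $E_n$ be the supremum of $(S(\mu,\nu)-P_n(\mu,\nu))/\Gamma(\nu)$ over all pairs on $\Lambda$ which admit a flow. We have $\Gamma(\nu)\geq M^2$, and $S-P_n\leq M$ by \eqref{eq:M}. Hence $E_n\leq1$. We claim that
\begin{equation}\label{eq:recursion}
E_{2k}\leq\frac Kk+\frac14E_k.
\end{equation}

Fix $\mu,\nu$. If $k<16K_1M$, then $S-P_{2k}\leq M\leq16K_1\Gamma(\nu)/k$. Otherwise, Lemma~\ref{lem:mass} gives a flow with mass at most $k/16$ and value at least $S(\mu,\nu)-32K_1^2\Gamma(\nu)/k$. Let $Z$ be its chain and $\zeta$ the number of moves made. Include the decision whether to stop at time $k$ in the information available at that time. The event $\mathcal E:=\{\zeta>k\}$ has probability at most $1/16$ by Markov's inequality. If it is null, we are done.

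Otherwise, let $\mu'$ and $\nu'$ be the laws of $Z_k$ and $Z_\zeta$ given $\mathcal E$. The conditional expected numbers of moves after time $k$ form a flow from $\mu'$ to $\nu'$, whose value is at most $S(\mu',\nu')$. Follow $Z$ up to time $k$, staying put once it stops. On $\mathcal E$, continue from $Z_k$ with an optimal $k$-step martingale from $\mu'$ to $\nu'$. Off $\mathcal E$, stay put.

The result is a $2k$-step martingale from $\mu$ to $\nu$. Since $\mathbb P(\mathcal E)\nu'\leq\nu$, the value lost in this replacement is at most
\[
\mathbb P(\mathcal E)\,E_k\,\Gamma(\nu')\leq\mathbb P(\mathcal E)^{1/2}E_k\,\Gamma(\nu)\leq\tfrac14E_k\,\Gamma(\nu).
\]
This proves \eqref{eq:recursion}, that is, $2kE_{2k}\leq2K+\frac12kE_k$. So $kE_k\leq\max(1,4K)$ along powers of two. The lemma follows because $E_n$ is non-increasing.
\end{proof}

We now drop the assumption on $H$ and choose one martingale for all kernels.

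\begin{lem}\label{lem:universal}
For every flow $\pi$ from $\mu$ to $\nu$ and every $n\geq1$, there is an $n$-step $\Lambda$-valued martingale $Y$ from $\mu$ to $\nu$ such that
\[
|V_H(\pi)-V_H(Y)|\leq K\,\nu(\Omega_r)\,\|H\|_{s,q}\,n^{-s/2}
\]
for every kernel $H$ and both $s\in\{1,2\}$.
\end{lem}

\begin{proof}
We use Lemma~\ref{lem:cap} with $q+3$ in place of $q$. Then $4p=r$, and $\Gamma(\nu)\leq\nu(\Omega_p^4)\leq8\nu(\Omega_r)$.

The laws of $n$-step $\Lambda$-valued martingales from $\mu$ to $\nu$ form a compact polytope. The restrictions to $\Lambda^2$ of the kernels with $\|H\|_{2,q+3}\leq1$ form a bounded, convex and symmetric set in finite dimension. The difference $V_H(\pi)-V_H(Y)$ is affine in each of the two arguments. For each such $H$, its minimum over $Y$ is at most $K\nu(\Omega_r)/n$. By the minimax theorem, one $Y$ achieves this bound for all of them. By symmetry and scaling,
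\begin{equation}\label{eq:smooth}
|V_H(\pi)-V_H(Y)|\leq K\,\nu(\Omega_r)\,\|H\|_{2,q+3}/n.
\end{equation}
This contains the case $s=2$.

Now let $\|H\|_{1,q}\leq1$. In the variables $(\log x,\log z)$, the partial derivatives of $\kappa$ are bounded by $w^{q+1}$ on $[1/w,w]^2$. Mollify $\kappa$ in these variables at the scale $\sigma:=n^{-1/2}$. The resulting kernel $H_\sigma$ satisfies
\[
\|H-H_\sigma\|_{0,q+1}\leq K\sigma,\qquad\|H_\sigma\|_{2,q+3}\leq K/\sigma.
\]
By Proposition~\ref{prop:moments}, the kernel $H-H_\sigma$ has value at most $K\sigma\nu(\Omega_r)$ in modulus, under both $\pi$ and $Y$. Applying \eqref{eq:smooth} to $H_\sigma$ gives the case $s=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compress}}

Three standard limit arguments remove the mesh.

\begin{lem}\label{lem:limits}
Consider positive martingales whose terminal value satisfies $\E[\Omega_r]\leq R$. In each statement below, $V_H$ converges along the indicated sequence for every $H$ with $\|H\|_{0,q}<\infty$.
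\begin{enumerate}
\item[(a)] A sequence of such martingales with a fixed number of steps has a subsequence which converges in law to another one.
\item[(b)] Each such martingale with $N$ steps is an almost sure limit of finitely-valued ones with $N$ steps.
\item[(c)] If such a c\`adl\`ag martingale $X$ is sampled along partitions of $[0,T]$ with mesh tending to zero, the values of the samples tend to $V_H(X)$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $\|H\|_{0,q}\leq1$, so that $|H|\leq w^{q+2}$ on $[1/w,w]^2$.

(a) Since $\Omega_r$ is convex, the moment bound holds at all times. It gives tightness in $(0,\infty)$, and uniform integrability of the prices and of the pay-offs. So the martingale property and the values pass to the limit. The moment bound does so by Fatou's lemma.

(b) Let $(\mathcal F^i_k)_k$ be finite filtrations with $\mathcal F^i_k\uparrow\sigma(X_0,\ldots,X_k)$ as $i\to\infty$, and put $X^i_k:=\E[X_N\mid\mathcal F^i_k]$. Then $X^i_k\to X_k$ almost surely. Jensen's inequality preserves the moment bound, and the values converge as in (a).

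(c) Let $w^*:=\sup_t(X_t\vee X_t^{-1})$. By the Doob and Burkholder--Davis--Gundy inequalities, $w^*\in L^r$ and $[X]_T\in L^{r/2}$. Let $\underline t$ be the last partition point strictly before $t$. Apply It\^o's formula to $H(X_{\underline t},\cdot)$ on each interval of the partition. The stochastic integrals have integrands bounded by $(w^*)^{q+1}$, so they have mean zero. The value of the sample is therefore
\[
\E\Big[\frac12\int_0^T\kappa(X_{\underline t},X_t)\,d[X]^c_t+\sum_{0<t\leq T}\int_{X_{t-}}^{X_t}(X_t-z)\,\kappa(X_{\underline t},z)\,dz\Big].
\]
We have $X_{\underline t}\to X_{t-}$, and $|\kappa|\leq(w^*)^q$ in both terms. Since $(w^*)^q[X]_T$ is integrable, dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
First let $X$ be a finitely-valued martingale on a finite set of dates containing the $T_j$. Fix $j$, and condition on the values of $X_{T_0},\ldots,X_{T_{j-1}}$. On $[T_{j-1},T_j]$ the process is still a martingale, so it defines a flow from a Dirac measure to the conditional law of $X_{T_j}$. Lemma~\ref{lem:universal} gives an $n$-step martingale for each of these flows.

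Construct $Y$ period by period. In period $j$, run the martingale which corresponds to the observed values of $Y_0,Y_n,\ldots,Y_{(j-1)n}$. By induction, the joint law at the maturities is that of $X$. Averaging the conditional errors and summing over $j$ bounds the total error by
\[
K\,\|H\|_{s,q}\,n^{-s/2}\sum_{j=1}^J\E[\Omega_r(X_{T_j})]\leq KJR\,\|H\|_{s,q}\,n^{-s/2}.
\]

For a general discrete-time $X$, apply this to the approximations in Lemma~\ref{lem:limits}(b), and take a limit of the resulting martingales by Lemma~\ref{lem:limits}(a). The subsequence does not depend on $H$. Both the identity of laws and \eqref{eq:compress} pass to the limit. For a c\`adl\`ag $X$, repeat this step with the samples of Lemma~\ref{lem:limits}(c), along partitions containing the $T_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds} and Corollary~\ref{cor:LP}}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
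(a) A feasible discrete-time martingale is a feasible step process, so $\overline p_n\leq\overline p_\infty$. The other inequality follows from Theorem~\ref{thm:compress}. All values are finite by Proposition~\ref{prop:moments} and Lemma~\ref{lem:limits}.

(b) The continuous function $\partial_x\kappa$ has a constant sign. We treat the positive case; in the negative case, exchange the roles of the two endpoints below.

Let $Y$ be a finitely-valued martingale from $x_0$ with $Jn$ steps which satisfies the moment bound. Decompose it into moves, with flow $\pi$. We replace each move $e=(a,x,b)$ by two steps, and each pause by two pauses. With $y:=(x+b)/2$, first make the move $(a,x,y)$. If it ends at $y$, make the move $(a,y,b)$, and otherwise stay put. The law after these two steps is again $\theta_e$, and
\[
\tau_e=\tau_{(a,x,y)}+\frac{x-a}{y-a}\,\tau_{(a,y,b)}.
\]
Hence the value of the move increases by
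\[
\frac{x-a}{y-a}\int\big(\kappa(y,z)-\kappa(x,z)\big)\tau_{(a,y,b)}(z)\,dz\geq\frac{c}{8}\,w_e^{-q}(x-a)(b-x)^2\geq\frac c8\,v_e^2w_e^{-q-1}.
\]
By H\"older's inequality and Proposition~\ref{prop:moments},
\[
\operatorname{Var}(Y_{Jn})^3=\Big(\sum_e\pi_ev_e\Big)^3\leq|\pi|\,\Big(\sum_e\pi_ev_ew_e^{q+1}\Big)\Big(\sum_e\pi_ev_e^2w_e^{-q-1}\Big)\leq JnR\sum_e\pi_ev_e^2w_e^{-q-1}.
\]
So we have a martingale with $2n$ steps per period, the same law at the maturities, and a value larger by at least $c\operatorname{Var}(Y_{Jn})^3/(8RJn)$. By Lemma~\ref{lem:limits}(a) and (b), the same conclusion holds for every feasible $Y$. Therefore $\overline p_\infty\geq\overline p_{2n}\geq\overline p_n+cv_0^3/(8RJn)$.

(c) Let $\psi(y):=2y\log y$ and $u:=\log(y/x)$. Then
\[
\psi(y)-\psi(x)-\psi'(x)(y-x)-H(x,y)=2x\int_0^u\xi\,\big(e^\xi-1\wedge e^u\big)\,d\xi.
\]
For $u>0$ use $e^\xi-1\geq\xi$, and for $u<0$ use $e^\xi-e^u\geq e^u(\xi-u)$. In both cases the right side is at least $(x\wedge y)|u|^3/3$. On $[1/w,w]^2$, this is at least $|y-x|^3/(3w^4)$.

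Let $Y$ be feasible. Put $D_k:=Y_k-Y_{k-1}$, and let $w_k$ be the largest of $Y_{k-1}^{\pm1}$ and $Y_k^{\pm1}$. Summing over the steps gives
\[
\E[\psi(Y_{Jn})]-\psi(x_0)-V_H(Y)\geq\frac13\,\E\sum_k|D_k|^3w_k^{-4}.
\]
Proposition~\ref{prop:moments}, Lemma~\ref{lem:limits}(b) and Fatou's lemma give $\E\sum_kD_k^2w_k^4\leq R$. So, by H\"older's inequality,
\[
v_0\leq\E\sum_kD_k^2\leq\Big(\E\sum_k|D_k|^3w_k^{-4}\Big)^{2/5}R^{2/5}(Jn)^{1/5}.
\]
Finally, $Y$ can be interpolated by a positive continuous martingale $X$: realize each step as a function of the past and of a Brownian increment, and take conditional expectations. This $X$ is feasible. Since $\kappa(x,x)=\psi''(x)$, It\^o's formula gives $V_H(X)=\E[\psi(Y_{Jn})]-\psi(x_0)$. Hence $\overline p_\infty\geq V_H(Y)+v_0^{5/2}/(3R\sqrt{Jn})$, and we take the supremum over $Y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LP}]
The variables of the linear program dual to \eqref{eq:LP} are of two kinds. First, there are probability measures $\mu_1,\ldots,\mu_J$ on $\Lambda$ with $\mu_j(g_j)\geq0$; put $\mu_0:=\delta_{x_0}$. Second, there are weights $\beta_j(x,y)\geq0$ with
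\[
\sum_y\beta_j(x,y)(y-x)=0,\qquad\sum_{x,y}\beta_j(x,y)(\delta_y-\delta_x)=\mu_j-\mu_{j-1}.
\]
The objective is to maximize $\sum_{j,x,y}\beta_j(x,y)H(x,y)$. The marginals and expected transition counts of any feasible martingale are admissible, so $\overline d_{\Lambda,n}\leq\overline d_{\Lambda,\infty}$.

Conversely, take an optimal solution. By the decomposition in the proof of Proposition~\ref{prop:flows}, each $\beta_j$ gives a flow from $\mu_{j-1}$ to $\mu_j$ with the same value. Apply Lemma~\ref{lem:universal} to each flow and concatenate the resulting martingales. This gives a feasible $\Lambda$-valued martingale, so $\mu_j(\Omega_r)\leq R$ for all $j$. Its value is therefore at least $\overline d_{\Lambda,\infty}-KJR\|H\|_{s,q}n^{-s/2}$.
\end{proof}

\section{Discussion and Conclusion}

For the pricing of smooth variation swaps, an arbitrary martingale is within $O(1/n)$ of an $n$-step martingale which fits the same option prices exactly. This extends first-order weak approximation, for these pay-offs, from regular diffusions to all martingales with enough moments. It also shows what is lost by using a hedge which ignores the monitoring schedule, whether that hedge comes from the formulas of \cite{HK,Kahale16} or from the program \eqref{eq:LP}.

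The fee per move is a Lagrange multiplier for one more expectation constraint, placed on the number of steps. Its use avoids any regularity theory for the optimal hedge. The dual function $\psi$ in Lemma~\ref{lem:opt} is never differentiated, and it cancels from both optimality conditions. This is why the estimates hold for arbitrary marginals and quotes.

Several questions remain open. We have found the order of $\overline p_\infty-\overline p_n$, but not a limit for $n(\overline p_\infty-\overline p_n)$, and our constants are too large to serve as numerical error bars. The moment condition is likely far from necessary. Lastly, our pay-offs depend on one previous price of one asset. This covers the swaps computed in \cite{Miller}, but the framework there allows longer memory. The nesting argument of Lemma~\ref{lem:small} uses both restrictions, and we do not know whether the rate $1/n$ survives when either is removed.

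{\small
\begin{thebibliography}{99}

\bibitem{Altman}
{\sc E.~Altman}, {\em Constrained Markov Decision Processes}, Chapman \& Hall/CRC, 1999.

\bibitem{BJ}
{\sc M.~Beiglb\"ock and N.~Juillet}, {\em On a problem of optimal transport under marginal martingale constraints}, Ann. Probab., 44 (2016), pp.~42--106.

\bibitem{BN}
{\sc M.~Beiglb\"ock and M.~Nutz}, {\em Martingale inequalities and deterministic counterparts}, Electron. J. Probab., 19 (2014). arXiv:1401.4698.

\bibitem{BJain}
{\sc M.~Broadie and A.~Jain}, {\em The effect of jumps and discrete sampling on volatility and variance swaps}, Int. J. Theor. Appl. Finance, 11 (2008), pp.~761--797.

\bibitem{Ciosmak}
{\sc K.~J. Ciosmak}, {\em Optimal transport and Choquet theory}, arXiv:2001.11292, (2020).

\bibitem{DOR}
{\sc M.~Davis, J.~Ob{\l}\'oj, and V.~Raval}, {\em Arbitrage bounds for prices of weighted variance swaps}, Math. Finance, 24 (2014), pp.~821--854.

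\bibitem{DS}
{\sc Y.~Dolinsky and H.~M. Soner}, {\em Martingale optimal transport and robust hedging in continuous time}, Probab. Theory Related Fields, 160 (2014), pp.~391--427.

\bibitem{HLT}
{\sc P.~Henry-Labord\`ere and N.~Touzi}, {\em An explicit martingale version of the one-dimensional Brenier theorem}, Finance Stoch., 20 (2016), pp.~635--668.

\bibitem{HK}
{\sc D.~Hobson and M.~Klimmek}, {\em Model-independent hedging strategies for variance swaps}, Finance Stoch., 16 (2012), pp.~611--649.

\bibitem{HT}
{\sc M.~Huesmann and D.~Trevisan}, {\em A Benamou--Brenier formulation of martingale optimal transport}, Bernoulli, 25 (2019), pp.~2729--2757.

\bibitem{JKLP}
{\sc R.~Jarrow, Y.~Kchia, M.~Larsson, and P.~Protter}, {\em Discretely sampled variance and volatility swaps versus their continuous approximations}, Finance Stoch., 17 (2013), pp.~305--324.

\bibitem{Kahale16}
{\sc N.~Kahal\'e}, {\em Model-independent lower bound on variance swaps}, Math. Finance, 26 (2016), pp.~939--961.

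\bibitem{Kahale17}
{\sc N.~Kahal\'e}, {\em Superreplication of financial derivatives via convex programming}, Management Sci., 63 (2017), pp.~2323--2339.

\bibitem{Miller}
{\sc C.~W. Miller}, {\em A duality result for robust optimization with expectation constraints}, arXiv:1610.01227, (2016).

\bibitem{NST}
{\sc M.~Nutz, F.~Stebegg, and X.~Tan}, {\em Multiperiod martingale transport}, Stochastic Process. Appl., 130 (2020), pp.~1568--1615.

\bibitem{TT}
{\sc D.~Talay and L.~Tubaro}, {\em Expansion of the global error for numerical schemes solving stochastic differential equations}, Stochastic Anal. Appl., 8 (1990), pp.~483--509.

\end{thebibliography}
}
\end{document}
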